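# OPTIMAL CONVERGENCE EXPONENTS FOR STOCHASTIC APPROXIMATION OF MULTIVALUED VARIATIONAL INEQUALITIES WITH ONE EVALUATION PER DISCRETIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the limit of a sequence of discretized variational inequalities can be computed when the $n$th operator is evaluated once, at step $n$, with noise of bounded variance. The operators have uniform linear growth and monotonicity moduli $n^{-k}$, where $0\le k<1/2$. The discrete solutions have error $\mathcal O(n^{-r})$ and increments $\mathcal O(n^{-\rho})$, where $0<r\le\rho\le r+1$. If $r+\rho>2k$, then in every separable Hilbert space of dimension at least two, the optimal decay exponent of the mean squared error over all randomized methods is
$$\min\{1-2k,\ 2r,\ (r+\rho)/2-k\}.$$
If $r+\rho<2k$, every method fails to converge on some instance in these spaces. A scheme with two step sizes attains the optimal exponent, both in mean square and almost surely. On an open set of parameters, the usual projection scheme misses it for every power step size $t_0n^{-p}$, $0<p\le1$. In infinite dimension the lower bound is sharp up to a constant and needs no noise. In the plane it follows by matching moments with Chebyshev polynomials.

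**Keywords.** Minimax lower bounds; Moment matching; Multivalued variational inequalities; Rate of convergence; Stochastic approximation.

## 1. INTRODUCTION

Throughout, $H\neq\{0\}$ is a real separable Hilbert space, and $P_C$ is the metric projection onto a closed convex set $C$. Given non-empty closed convex sets $C_n\subset H$ and operators $F_n:H\rightrightarrows H$, the $n$th discretized problem asks for $w_n\in C_n$ and $w_n^*\in F_n(w_n)$ with
$$\langle w_n^*,v-w_n\rangle\ge0\quad\text{for all }v\in C_n.\tag{1.1}$$
For nested sets $C_n$, Bai, Khan, Tammer, and Zălinescu [1] approximate $\bar u=\lim w_n$ by
$$u_{n+1}=P_{C_n}(u_n-t_n\eta_n),\tag{1.2}$$
where $\eta_n$ is a noisy element of $F_n(u_n)$. Their estimates use either the errors $\|w_n-\bar u\|$ or the increments $\|w_{n+1}-w_n\|$ to control the iteration. We ask how far these estimates can be improved, by a better analysis or by any other method with the same access to the operators.

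Fix $L\ge3$ and exponents
$$0\le k<\tfrac12,\qquad 0<r\le\rho\le r+1.$$
An *instance* consists of sets $C_n$, operators $F_n$, and oracles with the following properties.

- **(A1)** $F_n$ has non-empty values on $C_n$ and is strongly monotone there with modulus $c_n:=n^{-k}$.
- **(A2)** $\|v^*\|\le L(1+\|v\|)$ for $v\in C_n$ and $v^*\in F_n(v)$.
- **(A3)** Problem (1.1) has a solution $w_n$, and for some $\bar u$ with $\|\bar u\|\le L$,
$$\|w_n-\bar u\|\le\delta_n:=Ln^{-r},\qquad \|w_{n+1}-w_n\|\le\epsilon_n:=Ln^{-\rho}.$$
- **(A4)** The $n$th oracle is a Markov kernel. At $u\in C_n$ it returns $\eta=u^*+\xi$, where $u^*=\mathbb E\eta\in F_n(u)$ and $\mathbb E\|\xi\|^2\le L^2$. It is *exact* if $\xi=0$.

We write $\mathcal P$ for the class of all instances. A modulus $c_0n^{-k}$ reduces to (A1) after division by $c_0$. The range of $\rho$ is the natural one: errors of order $n^{-r}$ give increments of that order, and increments with $\rho>r+1$ give a better value of $r$.

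A *method* knows $k,r,\rho,L$ and the sets $C_n$. At step $n$ it chooses a query $u_n\in C_n$ and an estimate $\hat u_n\in H$, as measurable functions of an independent random seed and of $\eta_1,\dots,\eta_{n-1}$. It then receives the answer $\eta_n=u_n^*+\xi_n$ of the $n$th oracle at $u_n$. The seed and the first $n-1$ answers generate the $\sigma$-algebra $\mathscr F_n$. This definition covers (1.2), as well as averaging, momentum, and adaptive step sizes.

Our results are governed by the exponent
$$q:=\min\Big\{1-2k,\ \ 2r,\ \ \frac{r+\rho}{2}-k\Big\}.\tag{1.3}$$
The first two terms are the familiar costs of noise and of discretization. The third is the subject of this paper. Three examples, all with $\dim H\ge2$, show what it means for the results of [1].

**Example 1.1 (No Information on the Increments).** Let $k=0$ and $\rho=r$. With steps of order $1/n$, [1, Theorem 2.2(a)] bounds the mean squared error by $\mathcal O(n^{-\min(1,r)})$. Since $\|w_n-\bar u\|^2=\mathcal O(n^{-2r})$, one might expect that $r$ can be replaced by $2r$. We show that no method can lower the order $n^{-\min(1,r)}$, even in the plane.

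**Example 1.2 (Intermediate Increments).** For $k=0$, the best exponent available from [1, Theorem 2.2 and Remark 2.4(3)] is $\min\{1,2r,\max(r,2\rho/3)\}$. For $r=4/5$ and $\rho=6/5$ this equals $4/5$. We show that steps $t_0n^{-p}$, $0<p\le1$, in (1.2) cannot do better. Yet $q=1$, and our scheme attains the rate $1/n$.

**Example 1.3 (Vanishing Monotonicity).** For $k>0$, [1, Theorem 2.1] gives convergence on $\mathcal P$ when $r>k$, and [1, Theorem 2.3] gives it when $\rho>2k$. The true threshold is $r+\rho=2k$. For $k=r=1/4$ and $\rho=1/2$, scheme (1.2) fails to converge in mean square on some instance for each of the above power steps. Our scheme has mean squared error $\mathcal O(n^{-1/8})$ on every instance.

**Remark 1.1.** Our lower bounds use $C_n=H$ and subdifferentials of continuous convex functions, so the hypotheses $(T_1)$–$(T_4)$ and $(T_6)$ of [1] hold. They exploit the freedom, allowed in [1], to change the operator at every step. They make no claim about a single fixed operator, about the special form $F_n=S+c_nT$, or about methods that may return to an earlier operator.

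Stochastic approximation began with Robbins and Monro [2], and Dupač [3] extended it to moving targets. For smooth strongly convex problems with modulus $c$ and drift $\epsilon$, Cutler, Drusvyatskiy, and Harchaoui [4] obtain a squared tracking error of order $(\epsilon/c^2)^{2/3}$. This corresponds to the exponent $2\rho/3$ above. Lower bounds for smooth tracking problems and for regret under variation budgets appear in [5, 6], and [7] treats time-varying variational inequalities.

The geometric mean of radius and drift is known from dynamic regret for convex losses; see Zinkevich [8] and the lower bound of Zhang, Lu, and Zhou [9]. That bound concerns cumulative loss against comparators chosen in hindsight. It does not limit the accuracy with which the fixed point $\bar u$ can be estimated.

We use several existing ideas. Adding the iterates of two learners is due to Cutkosky [10], and our treatment of constraints is related to the reduction in [11]. Hiding information behind a maximum goes back to Nemirovski and Yudin [12], with random directions as in [13]. Rarely informative oracles appear in [14], and moment matching in [15]. Bandeira, Niles-Weed, and Rigollet [16] use two consecutive frequencies to match moments under a random rotation. Here the matching must survive adaptive queries and slowly moving solutions, and it must preserve strong monotonicity.

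**Main Contributions.**

- **An Optimal Scheme:** If $r+\rho>2k$, a scheme with two step sizes has mean squared error $\mathcal O(n^{-q})$ and attains the same exponent almost surely (Theorem 2.1).
- **Lower Bounds for All Methods:** For $q>0$ and $\dim H=\infty$, the order $n^{-q}$ is optimal even for exact oracles (Theorem 3.1). In every dimension at least two, the exponent $q$ is optimal, and so is the order if $\rho=r$ (Theorem 3.2). On the line, the third term in (1.3) disappears (Theorem 2.2 and Lemma 3.1).
- **The Threshold for Convergence:** No method converges on all of $\mathcal P$ if $r+\rho<2k$ and $\dim H\ge2$, or if $r+\rho\le2k$ and $\dim H=\infty$.
- **The Limit of One Step Size:** If $\dim H\ge2$, scheme (1.2) with steps $t_0n^{-p}$, $0<p\le1$, cannot exceed the exponent $\max\{0,r-k,(2\rho-4k)/3\}$ (Theorem 3.3).

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 lists what remains open, and Appendix A contains three auxiliary lemmas. The letter $K$ denotes constants that depend only on $L$ and the exponents under discussion.

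## 2. ANALYSIS OF A SCHEME WITH TWO STEP SIZES

Scheme (1.2) uses one sequence both to average the noise and to follow $w_n$. We separate these tasks. A slow sequence $x_n$ estimates $\bar u$, and a fast sequence $y_n$ follows $z_n:=w_n-\bar u$. Let $B_n$ be the closed ball of radius $\delta_n$ about the origin. Given $t_n,s_n>0$, put $\tau_n:=t_n+s_n$, start from $x_1=y_1=0$, and set
$$\begin{aligned}
u_n&=P_{C_n}(x_n+y_n),& d_n&=x_n+y_n-u_n,& g_n&=\eta_n+d_n/\tau_n,\\
x_{n+1}&=x_n-t_ng_n,& y_{n+1}&=P_{B_n}(y_n-s_ng_n),& \hat u_n&=x_n.
\end{aligned}\tag{2.1}$$
Each step needs one evaluation, one projection onto $C_n$, and one projection onto a ball.

By (A1) and (1.1),
$$\langle u_n^*,u_n-w_n\rangle\ge c_n\|u_n-w_n\|^2.\tag{2.2}$$
By (A2) and (A4), every $\mathscr F_n$-measurable $w$ with $\|w\|\le2L$ satisfies
$$\mathbb E[\|\eta_n\|^2\mid\mathscr F_n]\le2L^2\|u_n-w\|^2+K_0,\qquad K_0:=2L^2(1+2L)^2+L^2.\tag{2.3}$$

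**Lemma 2.1 (One-Step Estimate).** *Suppose that $t_n/s_n$ is non-increasing, and let*
$$V_n:=\|x_n-\bar u\|^2+\frac{t_n}{s_n}\|y_n-z_n\|^2.$$
*Then*
$$\mathbb E[V_{n+1}\mid\mathscr F_n]\le V_n-2t_n(c_n-L^2\tau_n)\|u_n-w_n\|^2-\frac{t_n}{\tau_n}\|d_n\|^2+K_0t_n\tau_n+4\frac{t_n}{s_n}\delta_n\epsilon_n.\tag{2.4}$$

*Proof.* The points $y_{n+1}$, $z_n$, and $z_{n+1}$ lie in $B_n$. Hence
$$\begin{aligned}\|y_{n+1}-z_{n+1}\|^2&=\|y_{n+1}-z_n\|^2+\langle z_n-z_{n+1},2y_{n+1}-z_n-z_{n+1}\rangle\\&\le\|y_n-z_n-s_ng_n\|^2+4\delta_n\epsilon_n.\end{aligned}$$
Expanding the squares gives
$$V_{n+1}\le V_n+t_n\big(\tau_n\|g_n\|^2-2\langle g_n,u_n-w_n+d_n\rangle\big)+4\frac{t_n}{s_n}\delta_n\epsilon_n.$$
When we substitute for $g_n$, the terms $\langle\eta_n,d_n\rangle$ cancel. The expression in parentheses becomes
$$\tau_n\|\eta_n\|^2-2\langle\eta_n,u_n-w_n\rangle-\frac{\|d_n\|^2}{\tau_n}-\frac2{\tau_n}\langle d_n,u_n-w_n\rangle.$$
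Since $w_n\in C_n$, the projection inequality gives $\langle d_n,u_n-w_n\rangle\ge0$. Now take conditional expectations and apply (2.2), and (2.3) with $w=w_n$. □

**Theorem 2.1 (Mean-Square and Almost Sure Rates).** *Assume that $r+\rho>2k$, so that $q>0$. Run (2.1) with $t_n=6n^{k-1}$ and $s_n=6n^{-q-k}$. Then every instance in $\mathcal P$ satisfies*
$$\mathbb E\|x_n-\bar u\|^2\le Kn^{-q}\qquad(n\ge1).$$
*Moreover, for every $\varepsilon>0$, almost surely $\|x_n-\bar u\|^2=o\big(n^{-q}(\log n)^{1+\varepsilon}\big)$.*

*Proof.* **Step 1.** The ratio $t_n/s_n=n^{q+2k-1}$ is non-increasing and at most one. Also $\tau_n/c_n\le12n^{-q}$. Thus there is $n_0\ge2$, independent of the instance, such that $2L^2\tau_n\le c_n$ and $c_n\tau_n\le1$ for $n\ge n_0$.

From $x_n-\bar u=(u_n-w_n)+d_n-(y_n-z_n)$ we obtain
$$V_n\le3\big(\|u_n-w_n\|^2+\|d_n\|^2\big)+4\|y_n-z_n\|^2.$$
For $n\ge n_0$ we have $\|y_n-z_n\|\le2\delta_{n-1}$ and $t_nc_n=6/n$. The two negative terms in (2.4) therefore sum to at most
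$$-\frac6n\big(\|u_n-w_n\|^2+\|d_n\|^2\big)\le-\frac2nV_n+Kn^{-1-2r}.$$

**Step 2.** By (1.3),
$$n^{-1-2r}\le n^{-1-q},\qquad t_n\tau_n\le72n^{-1-q},\qquad \frac{t_n}{s_n}\delta_n\epsilon_n=L^2n^{q+2k-1-r-\rho}\le L^2n^{-1-q}.$$
Consequently,
$$\mathbb E[V_{n+1}\mid\mathscr F_n]\le\Big(1-\frac2n\Big)V_n+Kn^{-1-q}\qquad(n\ge n_0).\tag{2.5}$$

**Step 3.** For all $n$, we have $\|u_n-w_n\|\le\|x_n+y_n-w_n\|\le\sqrt{V_n}+2L$. Hence (2.4) gives $\mathbb EV_{n+1}\le K(1+\mathbb EV_n)$. Since $V_1\le2L^2$, it follows that $\mathbb EV_n\le K$ for $n\le n_0$. Both assertions now follow from (2.5) and Lemma A.2. □

**Remark 2.1 (On the Hypotheses of Theorem 2.1).** The sets $C_n$ need not be nested. The proof uses only the conditional mean and variance of $\xi_n$, so it also covers martingale difference noise with conditional variance at most $L^2$. The third term of (1.3) arises from balancing $s_n$ against $\delta_n\epsilon_n/s_n$ in (2.4).

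On the line, all the operators point the same way outside a short interval around $\bar u$. The increments then play no role.

**Theorem 2.2 (Dimension One).** *Let $H=\mathbb R$, $x_1=0$, and $t_n=3n^{k-1}$. The method $u_n=P_{C_n}x_n$, $x_{n+1}=u_n-t_n\eta_n$ satisfies both conclusions of Theorem 2.1 with $q_1:=\min\{1-2k,2r\}$ in place of $q$, whether or not $r+\rho>2k$.*

*Proof.* Put $I_n=\bar u+B_n$, $V_n=\operatorname{dist}(x_n,I_n)^2$, and $e_n=u_n-P_{I_n}u_n$. The point $u_n$ lies between $x_n$ and $w_n\in I_n$, so $e_n^2\le V_n$. Also $e_n=\vartheta(u_n-w_n)$ for some $\vartheta\in[0,1]$, so (2.2) yields $u_n^*e_n\ge c_ne_n^2$. Since $\operatorname{dist}(x_{n+1},I_n)\le|e_n-t_n\eta_n|$, estimate (2.3) gives
$$\mathbb E[\operatorname{dist}(x_{n+1},I_n)^2\mid\mathscr F_n]\le(1-6/n+2L^2t_n^2)e_n^2+K_0t_n^2.$$
For large $n$, the right side is at most $(1-3/n)V_n+K_0t_n^2$. Furthermore,
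$$V_{n+1}\le(1+1/n)\operatorname{dist}(x_{n+1},I_n)^2+(n+1)(Lrn^{-r-1})^2.$$
These inequalities bound the initial moments and give (2.5) with $q_1$. It remains to apply Lemma A.2 and $|x_n-\bar u|^2\le2V_n+2\delta_n^2$. □

## 3. LOWER BOUNDS VIA INDISTINGUISHABLE INSTANCES

The rates in [1] are asymptotic statements about individual instances. We therefore prove lower bounds that hold at each horizon and also along a single instance.

**Definition 3.1.** A number $a\ge0$ is a *barrier* if there is $b>0$ such that, for every method, the probabilities
$$p_N(I):=\mathbb P_I\big(\|\hat u_N-\bar u\|^2\ge bN^{-a}\big),\qquad I\in\mathcal P,$$
have the following two properties:

1. $\sup_Ip_N(I)\ge1/4$ for every $N$;
2. $\limsup_{N\to\infty}p_N(I)\ge1/4$ for some fixed $I$.

The first property bounds the worst-case mean squared error below by $bN^{-a}/4$. The second excludes a squared error of $o(N^{-a})$ in probability, and hence also in mean and almost surely. In particular, if $0$ is a barrier, then no method converges on all of $\mathcal P$. Every number larger than a barrier is again a barrier.

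By Lemma A.3, it suffices to construct random instances. All of them have $C_n=H$. The parameter $\gamma>0$ below will be small, and the constants $K$ depend neither on $\gamma$ nor on the horizon. We start with two standard arguments.

**Lemma 3.1 (Discretization and Noise).** *In every dimension, $2r$ and $1-2k$ are barriers. Exact oracles suffice for $2r$.*

*Proof.* Fix a unit vector $e$. In both cases we use $F_n(u)=c_n(u-w_n)$.

For the first claim, let $N_j=2^{j-1}N_1$ and $h(s)=\min\{1,(s-1)_+\}$. With independent uniform signs $\theta_j$, set
$$w_n=\gamma\sum_j\theta_jN_j^{-r}h(n/N_j)\,e,\qquad\bar u=\gamma\sum_j\theta_jN_j^{-r}e.$$
Only indices with $N_j>n/2$ contribute to $w_n-\bar u$. Only an index with $N_j\le n<2N_j$ contributes to $w_{n+1}-w_n$. These vectors thus have norms at most $K\gamma n^{-r}$ and $K\gamma n^{-r-1}$, so the instance lies in $\mathcal P$ for small $\gamma$. Reversing $\theta_j$ leaves $\hat u_{N_j}$ unchanged and moves $\bar u$ by $2\gamma N_j^{-r}$. Hence $\|\hat u_{N_j}-\bar u\|\ge\gamma N_j^{-r}$ with probability at least $1/2$.

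For the second claim, let $w_n=\bar u=\vartheta e$ with $\vartheta$ uniform on $[-1,1]$, and add standard Gaussian noise along $e$. Put $S=\sum_{n\le N}c_n^2\in[1,KN^{1-2k}]$ and $\Delta=1/(4\sqrt S)$. Under $\vartheta$ and $\vartheta+2\Delta$, the laws of the seed and the first $N-1$ answers have relative entropy at most $2\Delta^2S=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Therefore $p(\vartheta):=\mathbb P_\vartheta(\|\hat u_N-\vartheta e\|\ge\Delta)$ satisfies $p(\vartheta)+p(\vartheta+2\Delta)\ge3/4$. Integration over $[-1,1-2\Delta]$ gives $\frac12\int_{-1}^1p\ge9/32>1/4$. □

**Theorem 3.1 (Infinite Dimension, Exact Oracles).** *If $\dim H=\infty$, then $a:=\max\{q,0\}$ is a barrier, even among instances with exact oracles.*

*Proof.* By Lemma 3.1 we may assume $a<2r$. The proof has three steps.

**Step 1 (the solutions).** If $a>0$, put $\alpha_i=i^{-(1+a)/2}$ for $i\in\mathbb N$ and $\alpha_\infty=0$. If $a=0$, put $\alpha_i=0$ and $\alpha_\infty=1$. Either $a=1-2k$ or $a\ge(r+\rho)/2-k$. In both cases,
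$$\alpha_n+n^{-(r+\rho)/2}\ge n^{-a-k}.\tag{3.1}$$

Let $\beta_n=\gamma n^{-a-k}$. Choose mutually orthogonal finite orthonormal sets $E_i$, $i\in\mathbb N\cup\{\infty\}$, with $|E_n|\ge2^{n+4}/(c_n\beta_n)$ and $|E_\infty|=1$. Draw $v_i$ independently and uniformly from $E_i\cup(-E_i)$. Define
$$\bar u=-\gamma\sum_{i\le\infty}\alpha_iv_i,\qquad m_n=-\gamma\sum_{i<n}\alpha_iv_i,$$
$$z_n=-\gamma\sum_{i\in\mathbb N}i^{-(r+\rho)/2}\Big(1-\frac{2|n-i|}{i^{\rho-r}}\Big)_+v_i,\qquad w_n=\bar u+z_n.$$
Orthogonality gives
$$\gamma^2n^{-a}\le\|\bar u-m_n\|^2\le K\gamma^2n^{-a}.\tag{3.2}$$

Since $\rho-r\le1$, an index contributing to $z_n$ or $z_{n+1}$ satisfies $2n/3<i<4n$. There are thus at most $Kn^{\rho-r}$ contributing indices. Each coefficient is at most $K\gamma n^{-(r+\rho)/2}$ in absolute value, and it changes by at most $K\gamma n^{-(r+\rho)/2}n^{r-\rho}$ between $n$ and $n+1$. Hence
$$\|z_n\|\le K\gamma n^{-r},\qquad\|z_{n+1}-z_n\|\le K\gamma n^{-\rho}.$$
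For small $\gamma$, condition (A3) holds and $\|m_n\|,\|w_n\|\le1$. By (3.1), (3.2), and $a<2r$, we also have
$$\langle v_n,w_n-m_n\rangle\le-\beta_n,\qquad c_n\|w_n-m_n\|^2\le K\gamma\beta_n\le\beta_n/4.\tag{3.3}$$

**Step 2 (the operators).** Let $F_n=\partial\max\{f_n^1,f_n^2\}$, where
$$f_n^1(u)=c_n\|u-m_n\|^2+\langle v_n,u-m_n\rangle,\qquad f_n^2(u)=\frac{c_n}2\|u-w_n\|^2-\frac23\beta_n.$$
The oracle returns the gradient of the larger piece, choosing the first in case of a tie. Conditions (A1), (A2), and (A4) hold. By (3.3),
$$f_n^1(w_n)\le-\tfrac34\beta_n<f_n^2(w_n)=\min f_n^2,$$
so $0\in F_n(w_n)$.

Write $D=\|u-m_n\|$. Since $\|u-w_n\|^2\le\frac32D^2+3\|w_n-m_n\|^2$, we have
$$f_n^2(u)\le\tfrac34c_nD^2-\tfrac7{24}\beta_n.$$
Suppose that
$$|\langle v_n,u-m_n\rangle|\le\tfrac12\sqrt{c_n\beta_n}\,D.\tag{3.4}$$
Then $f_n^1(u)\ge\frac34c_nD^2-\frac14\beta_n>f_n^2(u)$, and the answer at $u$ is $\nabla f_n^1(u)$.

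**Step 3 (what the method sees).** Consider a fictitious run with the same seed in which every answer is $\nabla f_n^1(u)=2c_n(u-m_n)+v_n$. Its $n$th query and estimate depend only on the seed and $v_1,\dots,v_{n-1}$. For fixed $x$ we have $\mathbb E\langle v_n,x\rangle^2\le\|x\|^2/|E_n|$. By Chebyshev's inequality, the $n$th fictitious query violates (3.4) with probability at most $2^{-n-2}$. Thus the real and fictitious runs agree forever with probability at least $3/4$.

Given the seed and $v_1,\dots,v_{N-1}$, the vector $\bar u-m_N$ is symmetrically distributed. By (3.2), the $N$th fictitious estimate has error at least $\gamma N^{-a/2}$ with probability at least $1/2$. The real estimate does so with probability at least $1/4$, and Lemma A.3 applies. □

In the plane there are no new directions in which to hide. Instead, we encode the first coordinate of $\bar u$ in a correlation of high order that the noisy answers are too sparse to reveal.

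**Theorem 3.2 (Every Dimension at Least Two).** *Let $\dim H\ge2$. Every $a\ge0$ with $a>q$ is a barrier. If $\rho=r$, then $\max\{q,0\}$ is also a barrier.*

*Proof.* It suffices to treat $H=\mathbb R^2$. On the orthogonal complement of a plane, we use the operator $2c_n\,\mathrm{Id}$ and report it exactly. By Lemma 3.1, we may assume $a<\min\{1-2k,2r\}$, so that $q=(r+\rho)/2-k$. Put
$$\mu:=\rho-r\in[0,1],\qquad\lambda:=2(a+k-r).$$
The hypotheses give $\lambda\ge\mu$, with strict inequality if $\mu>0$. Fix an integer $m\ge2$, with $m(\lambda-\mu)\ge2$ if $\mu>0$, and let $M=2m$. We proceed in six steps.

**Step 1 (a slowly moving phase).** Set $n_1=1$ and $n_{i+1}=n_i+\lceil n_i^\mu\rceil\le2n_i$. Call $J_i=\{n_i,\dots,n_{i+1}-1\}$ a *block*. Let $\Phi_i$ be independent and uniform on $\mathbb R/2\pi\mathbb Z$, and define
$$\varphi_n=\Phi_i+\frac{n-n_i}{n_{i+1}-n_i}[\Phi_{i+1}-\Phi_i]\qquad(n\in J_i),$$
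where $[\,\cdot\,]$ is the representative in $[0,2\pi)$. Then
$$|\cos\varphi_{n+1}-\cos\varphi_n|\le4\pi n^{-\mu}.\tag{3.5}$$
Adding the same angle to all the $\varphi_n$ preserves their joint law. For finitely many integers $\kappa_n$, it follows that
$$\mathbb E\exp\Big(\mathrm i\sum_n\kappa_n\varphi_n\Big)=0\quad\text{whenever}\quad\sum_n\kappa_n\ne0.\tag{3.6}$$

**Step 2 (a Chebyshev identity).** Let $U_M$ be the polynomial with $U_M(\cos\varphi)\sin\varphi=\sin((M+1)\varphi)$. Choose $\psi_1,\psi_2\in C_c^\infty(-2,2)$ that agree with $U_M$ and $U_{M-1}$, respectively, on $[-1,1]$. Put
$$\Psi(Y,\varphi)=\cos(M\varphi)\,\psi_1(Y)-\cos((M+1)\varphi)\,\psi_2(Y).$$
The subtraction formula for the sine gives $\Psi(\cos\varphi,\varphi)=1$.

Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(X)=X$ on $[-1,1]$. For $|\vartheta|\le1$, define
$$G_{\vartheta,\varphi}(X,Y)=-2\vartheta\chi(X)\Psi(Y,\varphi)+\vartheta^2\Psi(Y,\varphi)^2.$$
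This function vanishes for $|Y|\ge2$, and
$$\nabla G_{\vartheta,\varphi}(\vartheta,\cos\varphi)=(-2\vartheta,0).\tag{3.7}$$
Fix $\beta\in(0,1)$ so small that the gradient and the Hessian of $G_{\pm\beta,\varphi}$ have norm at most one everywhere, for all $\varphi$. Also fix a smooth convex function $h$ with $h'(Y)=Y$ on $[-2,2]$ and $|h'|\le3$.

**Step 3 (the operators).** We divide time into *epochs*. If $a>0$, let $N_0=1$, let $N_1$ be given, and let epoch $j$ be $\{n:N_{j-1}\le n<N_j\}$. Put $\Delta_j=\gamma N_j^{-a/2}$, and choose each $N_{j+1}$ so large that
$$\Delta_{j+1}\le\min\{\Delta_j/2,\ \gamma N_j^{-\rho}\}.\tag{3.8}$$
If $a=0$, use a single epoch, equal to $\mathbb N$, with $\Delta_1=\gamma$.

Take uniform signs $\theta_j$, independent of each other and of the phases. Set
$$\bar x_j=\beta\sum_{1\le i\le j}\theta_i\Delta_i,\qquad\bar u=\Big(\beta\sum_i\theta_i\Delta_i,\ 0\Big),\qquad\sigma_n=\gamma n^{-r},\qquad\ell_n=\gamma n^{-\lambda/2}.$$
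Since $a<2r$, every $n$ in epoch $j$ satisfies
$$c_n\Delta_j^2\le\ell_n\sigma_n,\qquad c_n\Delta_j\le\ell_n,\qquad c_n\sigma_n\le\ell_n.\tag{3.9}$$
For such $n$, write $X=(x-\bar x_{j-1})/\Delta_j$, $Y=y/\sigma_n$, and $G=G_{\beta\theta_j,\varphi_n}$. Let $F_n=\nabla f_n$, where
$$f_n(x,y)=c_n\Delta_j^2\big(X^2+G(X,Y)\big)+\ell_n\sigma_n\big(h(Y)-Y\cos\varphi_n\big)+c_n(y-\sigma_n\cos\varphi_n)^2.$$

In the variables $(x,y)$, the Hessian of $c_n\Delta_j^2G$ is bounded below by $-\operatorname{diag}(c_n,c_n\Delta_j^2/\sigma_n^2)$, and it vanishes for $|Y|\ge2$. For $|Y|\le2$, the term containing $h$ contributes $\operatorname{diag}(0,\ell_n/\sigma_n)$. By (3.9), $\nabla^2f_n\succeq c_n\mathrm{Id}$, which is (A1).

By (3.7), the zero of $F_n$ is
$$w_n=(\bar x_j,\ \sigma_n\cos\varphi_n).$$
Estimates (3.5) and (3.8), together with $r\le\rho\le r+1$, give
$$\|\bar u\|\le2\gamma,\qquad\|w_n-\bar u\|\le3\gamma n^{-r},\qquad\|w_{n+1}-w_n\|\le K\gamma n^{-\rho}.$$
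Thus (A3) holds for small $\gamma$.

**Step 4 (the oracles).** Write $F_n=\bar F_n+D_n$, where
$$\begin{aligned}\bar F_n(x,y)&=\big(2c_n(x-\bar x_{j-1}),\ \ 2c_ny+\ell_nh'(Y)\big),\\ D_n(x,y)&=\Big(c_n\Delta_j\,\partial_XG,\ \ \frac{c_n\Delta_j^2}{\sigma_n}\,\partial_YG-(\ell_n+2c_n\sigma_n)\cos\varphi_n\Big).\end{aligned}$$
The map $\bar F_n$ involves neither $\theta_j$ nor the phases. By (3.9), the absolute values of the two components of $D_n$ sum to at most $5\ell_n$. In particular, $\|F_n(u)\|\le2\|u\|+12\gamma$, which gives (A2).

The oracle declares step $n$ *informative* with probability $\nu_n=n^{-\lambda}/(8m)$, by an independent coin toss. At an uninformative step it returns $\bar F_n(u)$. At an informative step it returns $\bar F_n(u)+(5\ell_n/\nu_n)S_n$, where
$$\mathbb P(S_n=\zeta)=\frac14\Big(1+\frac{\langle\zeta,D_n(u)\rangle}{5\ell_n}\Big),\qquad\zeta\in\{-1,1\}^2.\tag{3.10}$$
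The answer has mean $F_n(u)$ and variance at most $50\ell_n^2/\nu_n=400m\gamma^2$. Hence (A4) holds for small $\gamma$.

**Step 5 (informative steps form small clusters).** Let $\mathcal I$ be the set of informative steps. If $\mu=0$, each element of $\mathcal I$ forms its own *cluster*. If $\mu>0$, put consecutive elements of $\mathcal I$ in the same cluster when they lie in the same block or in adjacent blocks. In either case, given $\mathcal I$, the phases of different clusters depend on disjoint sets of the $\Phi_i$ and are independent.

Fix $j$ and put $N=N_j$. If $a=0$, take $j=1$ and any $N$. Call $\mathcal I$ *good* if every cluster has fewer than $m$ elements and no cluster meets both epoch $j$ and an earlier epoch. This always holds when $\mu=0$.

For $\mu>0$, the expected number of informative steps in $J_i$ is at most $i^{\mu-\lambda}/(4m)$. A cluster of size at least $m$ that starts in $J_i$ places $m$ informative steps in $J_i\cup\dots\cup J_{i+m-1}$. By a union bound, such a cluster exists with probability at most
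$$\sum_i\big(i^{\mu-\lambda}/4\big)^m\le\frac1{16}\sum_ii^{-2}\le\frac18.$$
A cluster meeting epoch $j$ and an earlier epoch must meet the block containing $N_{j-1}$. This has probability at most $1/(4m)\le1/8$. Thus $\mathcal I$ is good with probability at least $3/4$.

**Step 6 (the sign $\theta_j$ is invisible).** Condition on the seed, on all $\theta_i$ with $i\ne j$, and on a good set $\mathcal I$. The maps $\bar F_n$, $n<N$, are now fixed. A list $\zeta=(\zeta_n)_{n\in\mathcal I,\,n<N}$ of values of the $S_n$ therefore determines the queries $u_n(\zeta)$, $n<N$, and the estimate $\hat u_N$. Given $\theta_j$, the probability of this list is
$$\mathbb E_\varphi\prod_{n\in\mathcal I,\,n<N}\frac14\Big(1+\frac{\langle\zeta_n,D_n(u_n(\zeta))\rangle}{5\ell_n}\Big).\tag{3.11}$$
The points $u_n(\zeta)$ are deterministic in this formula, so the expectation factors over the clusters. Clusters in earlier epochs do not involve $\theta_j$.

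In a cluster of epoch $j$, each factor has the form $A_n(\varphi_n)+\theta_jQ_n(\varphi_n)$, where $A_n$ and $Q_n$ are trigonometric polynomials independent of $\theta_j$. By the definitions of $G$ and $D_n$, their frequencies lie in
$$\{0,\pm1,\pm2M,\pm(2M+1),\pm(2M+2)\}\quad\text{and}\quad\{\pm M,\pm(M+1)\},$$
respectively. Expand the product over the cluster. In every term of odd degree in $\theta_j$, the sum of the frequencies is within $2(m-1)<M$ of an odd multiple of $M$. This sum is non-zero, so the term has mean zero by (3.6).

Consequently, (3.11) is the same for $\theta_j=1$ and $\theta_j=-1$, and so is the conditional law of $\hat u_N$. The two corresponding values of $\bar u$ are $2\beta\Delta_j$ apart. Hence
$$\|\hat u_N-\bar u\|\ge\beta\Delta_j=\beta\gamma N^{-a/2}$$
with conditional probability at least $1/2$. Step 5 and Lemma A.3 complete the proof. □

**Remark 3.1 (On the Instances of Theorem 3.2).** The operators constructed in Step 3 are smooth gradients, although their Lipschitz constants grow with $n$. If $k=0$ and $\lambda>0$, then
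$$\sup_u\|F_n(u)-2(u-\bar u)\|\le12\ell_n\to0.$$
The obstruction thus occurs for uniformly consistent approximations of an affine problem. The noise (3.10) depends on the query and on the instance, as $(T_6)$ of [1] permits.

Our last result shows that a sharper analysis of (1.2) with power steps cannot replace the second step size.

**Theorem 3.3 (The Limit of One Step Size).** *Let $\dim H\ge2$ and*
$$q_*:=\max\{0,\ r-k,\ (2\rho-4k)/3\}.$$
*For every $t_0>0$ and $0<p\le1$, there is an instance with $C_n=H$ on which (1.2), with $u_1=0$ and $t_n=t_0n^{-p}$, satisfies*
$$\limsup_{n\to\infty}n^{q_*}\,\mathbb E\|u_n-\bar u\|^2>0.$$

*Proof.* By Lemma 3.1 we may assume $q_*\le2r$.

**Step 1 ($p\le q_*+k$).** Take $F_n(u)=c_nu$ and independent symmetric noise $\pm e$, where $\|e\|=1$. Then $\bar u=0$, and $S_n=\mathbb E\|u_n\|^2$ satisfies
$$S_{n+1}=(1-t_nc_n)^2S_n+t_n^2\ge S_n+t_n(t_n-2c_nS_n).$$
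If $S_n=o(n^{-q_*})$, then $c_nS_n=o(t_n)$. The sequence $S_n$ would then eventually increase strictly, contradicting $S_n\to0$.

**Step 2 ($p>q_*+k$).** Identify a plane in $H$ with $\mathbb C$. Put
$$R_n=\gamma n^{-q_*/2},\qquad\sigma_n=\gamma n^{-r}\le R_n,\qquad\phi_n=8t_nc_nR_n/\sigma_n.$$
Since $p+k+q_*/2>2k+3q_*/2\ge\rho\ge r$, we have $\sigma_n\phi_n\le8\gamma t_0n^{-\rho}$ and $\phi_n\to0$. Choose $n_0$, independent of $\gamma$, such that $\phi_n\le1$ and $R_{n+1}\ge R_n/2$ for $n\ge n_0$.

Let $\bar u=-R_{n_0}$. For $n\ge n_0$, put $\omega_n=\sum_{n_0\le i<n}\phi_i$ and
$$v_n=\bar u+R_ne^{\mathrm i\omega_n},\qquad w_n=\bar u+\mathrm i\sigma_ne^{\mathrm i\omega_n},\qquad g_n=(v_n-v_{n+1})/t_n.$$
Then
$$\begin{aligned}t_n\langle g_n,v_n-w_n\rangle&=R_n(R_n-R_{n+1}\cos\phi_n)+\sigma_nR_{n+1}\sin\phi_n\\&>\tfrac14\sigma_nR_n\phi_n=2t_nc_nR_n^2\ge t_nc_n\|v_n-w_n\|^2.\end{aligned}$$
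Set $h_n=g_n-c_n(v_n-w_n)$, so that $\langle h_n,v_n-w_n\rangle>0$. The function
$$f_n(u)=\frac{c_n}2\|u-w_n\|^2+\langle h_n,u-w_n\rangle_+$$
has minimizer $w_n$ and gradient $g_n$ at $v_n$. Use $F_n=\partial f_n$ for $n\ge n_0$ and $F_n(u)=c_nu$ for $n<n_0$, with exact oracles.

For $n\ge n_0$, the inequalities $p\le1$ and $q_*\ge r-k$ give
$$\|g_n\|\le\frac{R_n-R_{n+1}+R_n\phi_n}{t_n}\le\gamma\Big(\frac{q_*}{2t_0}+8\Big).$$
Also $\|w_n-\bar u\|=\sigma_n$ and $\|w_{n+1}-w_n\|\le\gamma(r+8t_0)n^{-\rho}$. The finitely many earlier errors and increments are at most $2\gamma$. Hence the instance belongs to $\mathcal P$ for small $\gamma$.

Finally, $u_{n_0}=0=v_{n_0}$, so $u_n=v_n$ for all $n\ge n_0$. Therefore $\|u_n-\bar u\|^2=\gamma^2n^{-q_*}$ for these $n$. □

**Remark 3.2 (The Region of Strict Improvement).** Comparing the exponents shows that $q_*<q$ exactly when
$$r+\rho>2k,\qquad r<\rho<3r+2k,\qquad q_*<1-2k.$$
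This region contains the parameters of Examples 1.2 and 1.3.

## 4. CONCLUDING REMARKS

With one evaluation per operator and $\dim H\ge2$, both rates of [1, Theorem 2.2] for steps of order $1/n$ are optimal among all methods. They correspond to the endpoints $\rho=r$ and $\rho=r+1$. Between the endpoints, the error and the increments of the discrete solutions act through their geometric mean, and a second step size can improve the exponent. The same mean determines when convergence is possible under vanishing monotonicity.

Some questions remain open. For $2\le\dim H<\infty$ and $\rho>r$, our upper and lower bounds match in general only up to a factor $n^\varepsilon$, for arbitrary $\varepsilon>0$. The boundary $r+\rho=2k$ is undecided in that case. We have not proved Theorem 3.2 for additive Gaussian noise. Finally, scheme (2.1) uses $k,r,\rho$, and $L$, and we have not studied adaptation to unknown parameters.

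## REFERENCES

[1] S. Bai, A. A. Khan, C. Tammer, A. Zălinescu, A unified stochastic approximation framework for mean-square and almost sure convergence with rates in multivalued variational inequalities, J. Nonlinear Var. Anal. 11 (2027) 45–75.

[2] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statistics 22 (1951) 400–407.

[3] V. Dupač, A dynamic stochastic approximation method, Ann. Math. Statistics 36 (1965) 1695–1702.

[4] J. Cutler, D. Drusvyatskiy, Z. Harchaoui, Stochastic optimization under distributional drift, J. Mach. Learn. Res. 24 (2023); arXiv:2108.07356.

[5] L. Madden, S. Becker, E. Dall'Anese, Bounds for the tracking error of first-order online optimization methods, J. Optim. Theory Appl. 189 (2021) 437–457.

[6] O. Besbes, Y. Gur, A. Zeevi, Non-stationary stochastic optimization, Oper. Res. 63 (2015) 1227–1244.

[7] H. Hadiji, S. Sachs, C. Guzmán, Tracking solutions of time-varying variational inequalities, arXiv:2406.14059.

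[8] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. ICML, 2003.

[9] L. Zhang, S. Lu, Z.-H. Zhou, Adaptive online learning in dynamic environments, in: Adv. Neural Inf. Process. Syst. 31, 2018.

[10] A. Cutkosky, Combining online learning guarantees, in: Proc. COLT, 2019; arXiv:1902.09003.

[11] A. Cutkosky, F. Orabona, Black-box reductions for parameter-free online learning in Banach spaces, in: Proc. COLT, 2018.

[12] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Adv. Neural Inf. Process. Syst. 29, 2016.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023) 165–214.

[15] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

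[16] A. S. Bandeira, J. Niles-Weed, P. Rigollet, Optimal rates of estimation for multi-reference alignment, Math. Stat. Learn. 2 (2019) 25–75.

[17] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, 1971, pp. 233–257.

## APPENDIX A. AUXILIARY LEMMAS

The first two lemmas turn the recursion of Section 2 into rates. The third turns the random constructions of Section 3 into fixed instances.

**Lemma A.1 (Robbins–Siegmund [17]).** *Let $W_n$ and $\zeta_n$ be non-negative, integrable, and adapted. Let $\chi_n\ge0$ be deterministic and summable. If*
$$\mathbb E[W_{n+1}\mid\mathscr F_n]\le W_n-\zeta_n+\chi_n,$$
*then almost surely $W_n$ has a finite limit and $\sum_n\zeta_n<\infty$.*

**Lemma A.2 (Rates from a Recursion).** *Let $0<q\le1$ and $n_0\ge2$. Suppose that the non-negative adapted sequence $V_n$ satisfies (2.5) and $\mathbb EV_{n_0}<\infty$. Then*
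$$n^q\,\mathbb EV_n\le\max\{n_0^q\,\mathbb EV_{n_0},\,2K\}\qquad(n\ge n_0).$$
*For every $\varepsilon>0$, almost surely $V_n=o(n^{-q}(\log n)^{1+\varepsilon})$.*

*Proof.* Put $Z_n=n^qV_n$. Since $(1+1/n)^q(1-2/n)\le1-1/n$,
$$\mathbb E[Z_{n+1}\mid\mathscr F_n]\le(1-1/n)Z_n+2K/n.$$
The first claim follows by induction. For the second, apply Lemma A.1 with
$$W_n=\frac{Z_n}{(\log n)^{1+\varepsilon}},\qquad\zeta_n=\frac{W_n}n,\qquad\chi_n=\frac{2K}{n(\log n)^{1+\varepsilon}}.$$
Almost surely $W_n$ converges and $\sum_nW_n/n<\infty$, so its limit is zero. □

**Lemma A.3 (From Random Instances to Barriers).** *Let $a\ge0$ and $b>0$. Suppose that for every $N_1$ there are integers $N_1<N_2<\cdots$ and a random instance $I\in\mathcal P$ such that every method satisfies $\mathbb E\,p_{N_j}(I)\ge1/4$ for all $j$. Then $a$ is a barrier.*

*Proof.* The case $j=1$ gives the first property in Definition 3.1. Since $0\le p_{N_j}\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_jp_{N_j}(I)\ge1/4$. Some realization of $I$ therefore has the second property. □
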